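\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CC}{\mathbb C}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Eb}{\overline{\mathcal E}}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Nc}{\mathcal N}
\newcommand{\ii}{\mathrm i}

\begin{document}
\title{Stability of Polynomial Expansion Detectors at All Ranks in Correlated Rayleigh Fading}
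\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A polynomial expansion detector replaces the matrix inverse of the linear minimum mean square error (LMMSE) detector by a polynomial whose weights are precomputed from asymptotic moments. We ask whether it remains usable when its rank is unrestricted. For $K$ users, $O(K)$ antennas and Rayleigh fading with arbitrary correlation matrices of bounded norm, we prove that its mean square error follows the deterministic prediction at all ranks simultaneously, provided that the signal-to-noise ratio (SNR) $1/\sigma^2$ is at most a small multiple of $(\log K/\log\log K)^2$. For almost sure convergence, this order is optimal. Between a constant SNR and this ceiling, the worst-case probability that the error is unbounded in the rank is $\exp(-K^{\Theta(\sigma)})$. A square channel with one strong user attains this order. For that channel we find the exact exponent at sufficiently high fixed SNR, and the limiting probability when the SNR is proportional to $\log^2K$.
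\end{abstract}

\section{Introduction}
Receivers with many antennas can avoid matrix inversion by running several stages of matched filtering and re-spreading \cite{moshavi}. The stages are cheapest to combine if their weights depend only on the channel statistics. Hoydis, Debbah and Kobayashi \cite{hdk} computed such weights for users with different spatial correlation. They reported that performance can deteriorate when the number of stages is large, and attributed this to the slow convergence of high-order moments. In this paper we ask when adding stages is safe.

We use the channel of \cite{hdk} with Rayleigh fading:
\begin{equation}\label{eq:model}
 y=Hx+n,\qquad H=[h_1\cdots h_K]\in\CC^{N\times K},\qquad h_j=K^{-1/2}R_jw_j .
\end{equation}
The matrix $W=[w_1\cdots w_K]$ has i.i.d.\ standard complex Gaussian entries, $\EE[xx^*]=I_K$, $n\sim\mathcal{CN}(0,\sigma^2I_N)$, and $W,x,n$ are independent. The matrices $R_j\in\CC^{N\times N}$ are deterministic. For a fixed $\beta\ge1$ we assume
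\begin{equation}\label{eq:A}
 N\le\beta K,\qquad 0<\max_j\|R_j\|\le1 .
\end{equation}
Any other bound on $\|R_j\|$ reduces to this one by dividing $H$ and $\sigma$ by the same number. The $R_j$ may be singular, pairwise different and non-commuting. Two special cases will serve as benchmarks.

\textit{Equal powers:} $N=K$ and $R_j=I_N$ for all $j$.

\textit{Near--far channel:} $N=K$, $R_1=\sqrt a\,I_N$ for a fixed $a>2$, and $R_j=I_N$ for $j\ge2$.

Let $B=HH^*$, let $F$ be the deterministic equivalent of its eigenvalue distribution (Theorem~\ref{th:de}), and let $\overline\mu_k$ be the moments of $F$. The detector of rank $L$ in \cite{hdk} is
\begin{equation}\label{eq:det}
 \hat x_L=H^*p_L(B)y,\qquad p_L(\lambda)=\sum_{l=0}^{L-1}\overline w_l\lambda^l,\qquad
 \sum_{l=0}^{L-1}(\overline\mu_{i+l+1}+\sigma^2\overline\mu_{i+l})\overline w_l=\overline\mu_i\quad(1\le i\le L).
\end{equation}
Its residual polynomial is $r_L(\lambda)=1-(\lambda+\sigma^2)p_L(\lambda)$. By the orthogonality principle, its mean square error per user, given $H$, exceeds that of the LMMSE detector by
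\begin{equation}\label{eq:E}
 \Ec_L=\frac1K\tr f_L(B),\qquad f_L(\lambda)=\frac{\lambda\,r_L(\lambda)^2}{\lambda+\sigma^2}.
\end{equation}
The weights in \eqref{eq:det} minimize the prediction $\Eb_L=\frac NK\int f_L\,dF$, which decreases to zero as $L\to\infty$. The true error need not do so. We say that the detector \emph{breaks down} on the event
\[
 \Bc=\{\sup\nolimits_L\Ec_L=\infty\}.
\]

We show that $\sup_L|\Ec_L-\Eb_L|\to0$ almost surely (a.s.) at every fixed SNR, for every sequence of channels satisfying \eqref{eq:A}. Thus the slow convergence of high moments places no asymptotic restriction on the rank. There is, however, a restriction on the SNR. The convergence persists up to an SNR of order $(\log K/\log\log K)^2$, and the near--far channel shows that this order cannot be increased. At an SNR of order $\log^2K$, that channel breaks down with a probability bounded away from zero. With equal powers, in contrast, the SNR may grow like a power of $K$.

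Deterministic weights go back to \cite{mv} and were developed in \cite{cm,hdk,kammoun,benzin}. These analyses keep $L$ fixed as the system grows. The convergence in $L$ studied in \cite{honig,lh} concerns the large-system limit, in which breakdown is invisible. The same polynomials give the average-case optimal methods of Pedregosa and Scieur \cite{ps}, who leave the modeling of outlier eigenvalues for future work. The closest work with growing degree is that of Ding and Trogdon \cite{dt}. They compare the orthogonal polynomials of empirical and deterministic spectral measures up to degree $K^{1/4-\varepsilon}$, for a bounded number of regular, well separated bands and spikes. Zhang \cite{zhang} determines the degree needed to approximate an outlier eigenvector. That a Green function decides the convergence of a polynomial iteration is classical \cite{dtt}. To our knowledge, no earlier result controls \eqref{eq:det} uniformly in $L$ for general correlation, or gives its breakdown probability.

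The difficulty is that the support of $F$ may contain many very short intervals. A strong user creates one of length $O(K^{-1/2})$, and the corresponding eigenvalue misses it with positive probability. The regularity assumptions of local laws such as \cite{ky,fan} exclude such intervals. The general bound of \cite{bbvh} locates the singular values of $H$ to within about $K^{-1/4}$, and at that distance from a short interval $r_L$ can already grow exponentially. We therefore measure distance from the support by its Green function. A maximum principle then turns a priori bounds of the type found by Ajanki, Erd\H os and Kr\"uger \cite{aek} into the estimates needed for the Gaussian resolvent method of \cite{ht05,hklnp}, with no assumption on the shape of the support.

Section~\ref{sec:rel} collects definitions and known results. Section~\ref{sec:tr} gives a trace approximation that holds for all degrees at once, and Section~\ref{sec:perf} treats the detector. Section~\ref{sec:num} evaluates the formulas and Section~\ref{sec:con} concludes. The proofs of the new theorems are in the appendix.

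\section{Related Results}\label{sec:rel}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_4$ for the spectral, Frobenius and Schatten-4 norms. Positive constants $c,C$ may change from line to line. They depend only on $\beta$, or on $a$ for the near--far channel. Put
\[
 \Theta_j=R_jR_j^*/K\quad(1\le j\le K),\qquad \Theta_0=I_N/K,\qquad b=100\beta .
\]

\begin{theorem}[\cite{wagner}; see also {\cite[Theorem~1]{hdk}}]\label{th:de}
The equations
\begin{equation}\label{eq:de}
 T(z)=\Big(\sum_{j=1}^Km_j(z)\Theta_j-zI_N\Big)^{-1},\qquad m_j=\frac1{1+\delta_j},\qquad \delta_j(z)=\tr\Theta_jT(z)
\end{equation}
have a unique solution in which each $\delta_j$ is the Stieltjes transform of a finite measure on $[0,\infty)$. Moreover, $\frac1N\tr T(z)=\int(\lambda-z)^{-1}dF(\lambda)$ for a probability distribution $F$.
\end{theorem}

We put $d\mu=N\,dF$. Let $\nu$ be the probability measure proportional to $\lambda\,d\mu(\lambda)$, and let $S=\supp\nu$. By Lemma~\ref{lem:free} in the appendix, $S\subset[0,4\beta]$ is a finite union of nondegenerate intervals.

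\begin{definition}[Green function]
Let $\omega$ be the equilibrium measure of $S$ and $\operatorname{cap}S$ its logarithmic capacity. The Green function of $S$ and its normalized version are
\[
 g(z)=\int\log|z-\lambda|\,d\omega(\lambda)-\log\operatorname{cap}S,\qquad \psi(z)=g(z)/g(-b).
\]
\end{definition}

The function $g$ is continuous, zero on $S$, and positive and harmonic elsewhere, and it decreases when $S$ is enlarged \cite{ransford}. In particular $g(-b)\ge1$. The formula shows that $\psi$ increases with $|\Im z|$ and that $\psi\le1$ for $|z|\le b$. Harnack's inequality and the minimum principle give a constant $c_*=c_*(\beta)\in(0,1]$ such that $\psi\ge c_*$ for $|z|\ge b$.

We also use the following known facts.

\textit{Free semicircular systems.} Let $(s_i)$ be a finite free semicircular family with faithful trace $\tau$.
\begin{itemize}
\item[(F1)] Let $X=\sum A_i\otimes s_i$ with Hermitian matrices $A_i$. Then $\|X\|\le2\|\sum A_i^2\|^{1/2}$, and $\mathcal M=(\mathrm{id}\otimes\tau)(X-\zeta)^{-1}$ satisfies $-\mathcal M^{-1}=\zeta+\sum A_i\mathcal MA_i$ for $\Im\zeta>0$ \cite{lehner,ht05}.
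\item[(F2)] The spectrum of a self-adjoint matrix of polynomials in the $s_i$ has finitely many components \cite{hst}.
\item[(F3)] A polynomial $p$ of degree $k$ in the $s_i$ satisfies $\|p\|^2\le(k+1)^3\tau(pp^*)$. This follows by Cauchy--Schwarz from the Haagerup--Bo\.zejko inequality $\|p_l\|^2\le(l+1)^2\tau(p_lp_l^*)$ on the $l$th Wigner chaos \cite{bs}.
\end{itemize}

\textit{Gaussian matrices.} Besides concentration of Lipschitz functions, we use:
\begin{itemize}
\item[(G1)] $\|X-\EE X\|_{L^q}\le C\sqrt q\,\||\nabla X|\|_{L^q}$ for smooth $X=X(W)$ and $q\ge2$ \cite{pisier}.
\item[(G2)] If $X(W)$ is convex, the standard normal quantile of $\PP(X\le t)$ is concave in $t$ \cite{ehrhard}.
\item[(G3)] If $N=K$ and $0<t\le1$, then $\PP(\|WW^*\|/K\ge4+t)\le Ke^{-cKt^2}$ \cite{ht03}.
\item[(G4)] For the near--far channel, $\sqrt K(\|B\|-\rho)/\varsigma$ converges in law to a standard normal variable, where $\rho=a^2/(a-1)$ and $\varsigma^2=a^2(1-(a-1)^{-2})$ \cite{bbp}.
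\end{itemize}

\section{Asymptotic Traces of Arbitrary Degree}\label{sec:tr}
The next theorem replaces the convergence of individual moments. It controls all rational functions on a single event, in terms of their size near $S$.

\begin{theorem}\label{th:trace}
Assume \eqref{eq:model} and \eqref{eq:A}. Let $K\ge K_0(\beta)$, $0<\epsilon\le c_*/3$ and $\log K\le\kappa\le K^{\epsilon/1000}$. Put
\[
 U=\{z:\psi(z)\le2\epsilon\}\cup\{z:|z|\le2/\kappa\}.
\]
With probability at least $1-3e^{-\kappa^2}$, the spectrum of $B$ lies in $U$ and
\begin{equation}\label{eq:trace}
 \Big|\tr f(B)-N\!\int f\,dF\Big|\le\kappa^{50}\sqrt k\,\max_U|f|
\end{equation}
for every $k\ge1$ and every rational function $f$ of degree at most $k$ without poles in $U$.
\end{theorem}

\begin{remark}
The trace in \eqref{eq:trace} is not normalized. This precision is needed because $f_L$ can be about $K$ times larger on a short interval than on average. The numerical exponents have not been optimized.
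\end{remark}

\section{Asymptotic Performance Analysis}\label{sec:perf}
Our main result covers every rank.

\begin{theorem}\label{th:main}
There are positive constants $c,C_0,K_0$, depending only on $\beta$ and with $cC_0\ge2$, such that the following holds. Assume \eqref{eq:model}, \eqref{eq:A}, $K\ge K_0$ and
\begin{equation}\label{eq:range}
 C_0\frac{\log\log K}{\log K}\le\sigma\le1 .
\end{equation}
Then, with probability at least $1-\exp(-K^{c\sigma})$,
\begin{equation}\label{eq:main}
 |\Ec_L-\Eb_L|\le K^{-c\sigma}e^{-c\sigma^2L}\qquad\text{for all }L\ge1 .
\end{equation}
The sequence $\Eb_L$ is nonincreasing and at most $4\beta e^{-c\sigma L}$.

Let $\Ec_L^{\rm opt}$ be the excess error of rank $L$ with the best weights for the realization $H$. For fixed $\sigma$ and large $K$, on the same event, $\sup_L(\Ec_L-\Ec_L^{\rm opt})\le K^{-c'}$ with $c'=c'(\beta,\sigma)>0$.
\end{theorem}

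\begin{remark}
On this event, no increase of the rank raises the error by more than $2K^{-c\sigma}$. The case $\sigma>1$ reduces to $\sigma=1$ by scaling.
\end{remark}

The near--far channel shows that both the range \eqref{eq:range} and the form of the probability are needed. To see that breakdown occurs at ranks far below $K$, we also consider
\[
 \Bc'=\Bc\cap\{\Ec_L\ge K\text{ for some }L\le\log^3K\}.
\]

\begin{theorem}\label{th:nf}
Consider the near--far channel and put $\gamma=\log(a-1)$. Let $\pi$ denote either $\PP(\Bc)$ or $\PP(\Bc')$, and let $Q$ be the Gaussian tail function.
\begin{itemize}
\item[(i)] If $\sigma$ is fixed and $0<\sigma^2<(a-2)^2/(a-1)$, then
\[
 \pi=\exp(-K^{\alpha+o(1)}),\qquad \alpha=\frac{2\arsinh(\sigma/2)}{\gamma}\in(0,1).
\]
\item[(ii)] If $\sigma\log K\to s\in(0,\infty)$, then
\[
 \pi\to2Q\Big(2\cosh\frac{s}{2\gamma}\Big).
\]
\item[(iii)] For $K\ge K_0(a)$ and $1/K\le\sigma\le\gamma/4$, we have $\pi\ge\exp(-CK^{2\sigma/\gamma})$.
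\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
If $K\ge K_0(\beta)$, \eqref{eq:range} holds and $\sigma\le1/8$, then the supremum over all channels satisfying \eqref{eq:A} obeys
\[
 \exp(-K^{5\sigma})\le\sup\PP(\Bc)\le\exp(-K^{c\sigma}).
\]
Along any sequence satisfying \eqref{eq:A} and \eqref{eq:range}, $\sup_L|\Ec_L-\Eb_L|\to0$ a.s. If instead
\[
 \frac1K\le\sigma\le\frac{\log\log K}{5\log K},
\]
there is a sequence of channels satisfying \eqref{eq:A}, independent for different $K$, that a.s.\ breaks down for infinitely many $K$.
\end{corollary}
\begin{IEEEproof}
Theorem~\ref{th:main} gives the upper bound, which is at most $\exp(-\log^2K)$ and hence summable. For the lower bound, divide the near--far channel with $a=4$ by $2$. Theorem~\ref{th:nf}(iii) gives $\PP(\Bc)\ge\exp(-CK^{4\sigma})$ for $1/K\le\sigma\le1/8$. For large $K$, this exceeds $\exp(-K^{5\sigma})$ in the first range and $1/K$ in the second. The two Borel--Cantelli lemmas finish the proof.
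\end{IEEEproof}

\begin{remark}
With equal powers, $\nu$ is the semicircle law on $[0,4]$, so by \eqref{eq:r} below $r_L$ is a rescaled Chebyshev polynomial of the second kind. Hence $\Bc=\{\|B\|>4+\sigma^2\}$, which has probability at most $Ke^{-cK\sigma^4}$ for $\sigma\le1$. Raising the power of a single user therefore lowers the admissible SNR from a power of $K$ to less than $\log^2K$.
\end{remark}

\section{Numerical Results}\label{sec:num}
The table evaluates Theorem~\ref{th:nf} for one user who is 10\,dB stronger than the others ($a=10$). The last three columns insert $s=\sigma\log K$ into the limit in (ii). These are values of asymptotic formulas, not simulations or finite-size guarantees.
\begin{center}
\begin{tabular}{c|c|ccc}
SNR & $\alpha$ & $K=10^2$ & $K=10^4$ & $K=10^6$\\\hline
10\,dB & 0.143 & 3.5\% & 1.4\% & 0.2\%\\
20\,dB & 0.045 & 4.4\% & 4.1\% & 3.6\%
\end{tabular}
\end{center}
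The values decrease very slowly with $K$. As $s\to0$, the limit tends to $2Q(2)\approx4.55\%$, which is the limiting probability that the largest eigenvalue misses its interval of $S$.

\section{Conclusion}\label{sec:con}
In Rayleigh fading with bounded correlation matrices and $N=O(K)$, weights computed from asymptotic moments are a.s.\ asymptotically accurate at all ranks, up to an SNR of order $(\log K/\log\log K)^2$. One strong user makes this order sharp. For convergence in probability, our results place the ceiling between this order and $\log^2K$ but do not determine it. We have not treated non-Gaussian fading or the error of individual users.

\appendix
We begin with two deterministic lemmas. Both assume \eqref{eq:A}. Define the $K\times K$ matrix $M=M(z)$ by
\[
 M_{jk}=|m_j||m_k|\tr\Theta_jT\Theta_kT^*=|m_j||m_k|\,\|\Theta_j^{1/2}T\Theta_k^{1/2}\|_F^2 .
\]
It plays the role of the saturated self-energy operator of \cite{aek}.

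\begin{lemma}\label{lem:apriori}
For $\eta=\Im z>0$,
\[
 \|M\|\le1,\qquad \sum_{j=1}^K|1-m_j|^2\le N,\qquad \|I+zT\|_F^2\le K .
\]
\end{lemma}
\begin{IEEEproof}
Put $Y=\Im T$, $u_j=\Im\delta_j=\tr\Theta_jY$, $v_j=|m_j|u_j$ and $\Sigma=\eta I+\sum_k|m_k|^2u_k\Theta_k$. Since $\Im T^{-1}=-\Sigma$, we have $Y=T\Sigma T^*=T^*\Sigma T\succ0$. Consequently
\begin{equation}\label{eq:v}
 v_j=(Mv)_j+\eta|m_j|\tr\Theta_jTT^*,\qquad v_j\ge(M^{\sf T}v)_j .
\end{equation}
Here $v_j>0$ unless $\Theta_j=0$, in which case row and column $j$ of $M$ vanish. Schur's test gives $\|M\|\le1$.

For any matrix $A$, Cauchy--Schwarz gives $|\tr\Theta_jAT|^2\le u_j\tr(\Theta_jT^*A^*Y^{-1}AT)$. Therefore
\begin{equation}\label{eq:cs}
 \sum_j|m_j\tr\Theta_jAT|^2\le\tr(\Sigma T^*A^*Y^{-1}AT)=\|Y^{-1/2}AY^{1/2}\|_F^2 .
\end{equation}
The choice $A=I$ proves the second bound, because $m_j\delta_j=1-m_j$.

Let $E=I+zT=T\sum_jm_j\Theta_j$. By \eqref{eq:cs}, $|\tr AE|\le\sqrt K\|Y^{-1/2}AY^{1/2}\|_F$ for all $A$, so $\|Y^{-1/2}EY^{1/2}\|_F\le\sqrt K$. Replacing $(T,m_j)$ by $(T^*,\overline{m_j})$ gives the same bound for $E^*$. Hence
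\[
 \|E\|_F^2=\tr\big[(Y^{-1/2}E^*Y^{1/2})(Y^{-1/2}EY^{1/2})\big]\le K .
\]
\end{IEEEproof}

\begin{lemma}\label{lem:free}
The set $S\subset[0,4\beta]$ is a finite union of nondegenerate intervals. The function $T$ is holomorphic off $S\cup\{0\}$, and $\|T(z)\|\le1/\dist(z,[0,4\beta])$. Every polynomial $p$ of degree at most $L$ satisfies
\begin{equation}\label{eq:bm}
 \max_{\lambda\in S}\lambda|p(\lambda)|^2\le N(2L+2)^3\int|p|^2d\nu .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Obtain $\Hc$ from $H$ by replacing the entries of $W$ by free circular variables. Apply (F1) to $X=\left(\begin{smallmatrix}0&\Hc\\\Hc^*&0\end{smallmatrix}\right)$. Its covariance map sends $\diag(A,D)$ to $\diag\big(\sum_jD_{jj}\Theta_j,(\tr\Theta_jA)_j\big)$, so $\|\Hc\|^2\le4\beta$. By \eqref{eq:de}, the matrix $\diag\big(\zeta T(\zeta^2),(-m_j(\zeta^2)/\zeta)_j\big)$ solves the equation in (F1). For large imaginary $\zeta$, contraction shows that this equation has only one solution of size $O(1/|\zeta|)$. By analytic continuation,
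\[
 T(z)=(\mathrm{id}\otimes\tau)(\Hc\Hc^*-z)^{-1},\qquad \supp\mu=\spec\Hc\Hc^* .
\]
This proves the claims about $T$, and by (F2) the set $S$ has finitely many components. Lemma~\ref{lem:apriori} shows that $\int\lambda(\lambda-z)^{-1}d\mu=\tr(I+zT)$ is bounded. So $\nu$ has no atoms and $S$ has no isolated points.

The entries $a_{ij}$ of $p(\Hc\Hc^*)\Hc$ have degree at most $2L+1$. By (F3),
\[
 \max_S\lambda|p|^2=\|p(\Hc\Hc^*)\Hc\|^2\le\sum_{i,j}\|a_{ij}\|^2\le(2L+2)^3\int\lambda|p|^2d\mu .
\]
Finally, $\int\lambda\,d\mu=\sum_{j\ge1}\tr\Theta_j\le N$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:trace}]
Since $\kappa\ge\log K$, any constant can be absorbed into a positive power of $\kappa$ by increasing $K_0$. The hypotheses also give $\epsilon\ge2/\kappa$. Put
\[
 \eta_0=\frac{\kappa^{20}}{\sqrt K},\qquad d=\frac{\kappa^{470}}{\sqrt K},\qquad \Lambda=\frac{\sqrt K}{\kappa^{490}},
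\]
\[
 U_0=\{\psi<\epsilon\}\cup\{|z|<1/\kappa\},\qquad \Dc=\{z\notin U_0:\ |\Re z|\le b,\ \Im z\ge\eta_0\}.
\]
With each of its points, $\Dc$ contains the vertical ray above that point. We write $\eta=\Im z$ and keep the notation of Lemma~\ref{lem:apriori}.

\textit{Step 1: Bounds from the maximum principle.}
Off $S\cup\{0\}$, the $m_j$ are meromorphic and bounded, hence holomorphic. The bounds of Lemma~\ref{lem:apriori} extend to this domain by conjugation and continuity. There, $\log\|zT\|$ and $\log|m_j|$ are subharmonic. So is $\log\|M\|$, because $\|M\|$ is continuous and is the supremum of $p^{\sf T}Mp'$ over nonnegative unit vectors $p,p'$, and each such expression is a sum of moduli of holomorphic functions.

Everywhere in the domain, $\|zT\|,|m_j|\le2\sqrt{\beta K}$ and $\|M\|\le1$. For $|z|\ge b$, Lemma~\ref{lem:free} gives $\|zT\|,|m_j|\le2$, and summing rows and columns gives $\|M\|\le4\beta\|T\|^2\le1/e$.

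Suppose that $h\le0$ is subharmonic off $S\cup\{0\}$ and that $h\le-A\le0$ on $|z|=b$. Then $h+A\psi\le0$ in the disc by the maximum principle, for which the single point $0$ is negligible. Thus, wherever $\psi\ge\epsilon$,
\[
 \|zT\|,\ |m_j|\le2(\beta K)^{(1-\epsilon)/2},\qquad \|M\|\le e^{-\epsilon}.
\]
Since $K^{\epsilon/2}\ge\kappa^{500}$, we obtain on $\Dc$
\begin{equation}\label{eq:bounds}
 \|T\|,\ |m_j|\le\Lambda,\qquad 1-\|M\|\ge1/\kappa,\qquad \|T\|_F^2\le C\kappa^2K,\qquad \|m\|_2^2\le CK ,
\end{equation}
where the last two bounds come from Lemma~\ref{lem:apriori}. Now \eqref{eq:v} yields $\|v\|_2\le C\kappa^3\sqrt K\eta$, so $\|\Sigma\|\le\eta+\|m\|_2\|v\|_2/K\le C\kappa^3\eta$. As $Y=T\Sigma T^*$,
\begin{equation}\label{eq:im}
 \int\frac{d\mu(\lambda)}{|\lambda-z|^2}=\frac{\tr Y}{\eta}\le C\kappa^5K,\qquad u_j\le C\kappa^5\eta .
\end{equation}

\textit{Step 2: Stability and distance from the support.}
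Fix $z\in\Dc$. For $z'\in\CC$ and $y\in\CC^K$, define
\[
 \tilde m_k=\frac1{1+\delta_k(z)+y_k},\qquad \tilde T=\Big(\sum_{k=1}^K\tilde m_k\Theta_k-z'\Big)^{-1},\qquad \Phi_j(z',y)=\tr\Theta_j\tilde T\quad(0\le j\le K).
\]
If $r=\max(|z'-z|,\|y\|_\infty)\le c/\Lambda$, then \eqref{eq:bounds} gives in turn
\begin{equation}\label{eq:pert}
 |\tilde m_k|\le2|m_k|,\qquad \|\tilde T^{-1}-T^{-1}\|\le Cr,\qquad \|\tilde T\|_F\le2\|T\|_F,\qquad |\Phi_j-\tr\Theta_jT|\le C\kappa^2r .
\end{equation}
By Cauchy's estimates, the second derivative of $\Phi_j$ has norm at most $C\kappa^2\Lambda$, with respect to the maximum norm, on the ball of half that radius.

Let $\Phi=(\Phi_1,\dots,\Phi_K)$. Its derivative in $y$ at $(z,0)$ is $J_{jk}=m_k^2\tr\Theta_jT\Theta_kT$. Cauchy--Schwarz gives
\[
 |m_j||J_{jk}|\le\tfrac12(M_{jk}+M_{kj})|m_k|,\qquad |J_{jk}|\le C\kappa^2|m_k|^2/K .
\]
If $y=Jy+e$, the first inequality and \eqref{eq:bounds} imply $\|(m_jy_j)_j\|_2\le C\kappa\sqrt K\|e\|_\infty$. The second then implies $\|y\|_\infty\le C\kappa^3\|e\|_\infty$. Hence
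\begin{equation}\label{eq:stab}
 \|(I-J)^{-1}\|_{\infty\to\infty}\le C\kappa^3 .
\end{equation}

We claim that
\begin{equation}\label{eq:dist}
 \dist(z,\supp\mu)\ge d\qquad(z\in\Dc).
\end{equation}
We may assume $\eta<d$. For $|z'-z|<3d$, consider the map
\[
 y\mapsto(I-J)^{-1}\big(\Phi(z',y)-\delta(z)-Jy\big)
\]
on the ball $\|y\|_\infty\le\kappa^6d$. Its Lipschitz constant is at most $C\kappa^{11}\Lambda d=C\kappa^{-9}$, and its value at $0$ has norm at most $C\kappa^5d$. So it has a unique fixed point $y(z')$, which is holomorphic in $z'$. By \eqref{eq:im}, $\|\delta(\bar z)-\delta(z)\|_\infty\le C\kappa^5d$. Uniqueness therefore gives $y(z')=\delta(z')-\delta(z)$ for $z'$ near $z$ and for $z'$ near $\bar z$. Thus $K\Phi_0(z',y(z'))$ is holomorphic in the disc $|z'-z|<3d$ and equals $\tr T(z')$ on both sides of the real axis. By Stieltjes inversion, $\mu$ has no mass in this disc, which proves \eqref{eq:dist}.

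\textit{Step 3: The expected resolvent.}
Let $G=(B-z)^{-1}$ and
\[
 \xi_j=\tr\Theta_jG,\qquad \Delta(z)=\max_{0\le j\le K}|\EE\xi_j-\tr\Theta_jT|,\qquad \Nc(z)=K+\EE\|G\|_4^4 .
\]
We prove that on $\Dc$
\begin{equation}\label{eq:ll}
 \EE\|G\|_F^2\le\kappa^6K,\qquad \Delta\le\kappa^{11}K^{-3/2}\sqrt{\Nc}\le\frac{\kappa^{14}}K\Big(1+\frac1\eta\Big).
\end{equation}
The last expression is at most $\frac12K^{-1/2}$, and $\Delta\to0$ as $\eta\to\infty$. By continuity along vertical rays, it suffices to prove \eqref{eq:ll} under the assumption $\Delta\le K^{-1/2}$.

The first bound then follows from $\|G\|_F^2=\Im\tr G/\eta$ and \eqref{eq:im}. It implies the last inequality in \eqref{eq:ll}, since $\|G\|\le1/\eta$. From $\lambda\le b+|\lambda-z|$ we get
\begin{equation}\label{eq:GH}
 \|GH\|^2\le K,\qquad \|GH\|_F^2\le C(K+\|G\|_F^2),\qquad \|GH\|_4^4\le C(K+\|G\|_4^4).
\end{equation}
The map $W\mapsto H$ is $K^{-1/2}$-Lipschitz in Frobenius norm and $\|\Theta_j\|\le1/K$. Hence $|\nabla\xi_j|\le CK^{-3/2}\|G\|_4\|GH\|_4$, and (G1) gives $\operatorname{Var}\xi_j\le C\Nc/K^3$.

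In Step 2, take $z'=z$ and $y_j=\EE\xi_j-\delta_j$. Gaussian integration by parts gives $\EE[Gh_jh_j^*]=\EE[G]\Theta_j-\EE[\xi_jGh_jh_j^*]$. Center $\xi_j$, solve for $\EE[Gh_jh_j^*]$, sum over $j$ and use $GB=I+zG$. The result is
\[
 \EE G=\tilde T+\sum_{j=1}^K\tilde m_j\,\EE\big[(\xi_j-\EE\xi_j)Gh_jh_j^*\big]\tilde T .
\]
Thus $\EE\xi_i=\Phi_i(z,y)+e_i$ for $0\le i\le K$, where
\[
 |e_i|\le\frac{\|\tilde m\|_2}K\max_j(\operatorname{Var}\xi_j)^{1/2}\Big(\sum_j\EE\|\tilde T^*h_j\|^2\|Gh_j\|^2\Big)^{1/2}.
\]
The Gaussian vector $\tilde T^*h_j$ has mean square norm at most $C\kappa^2$, so $\PP(\|\tilde T^*h_j\|^2>\kappa^4)\le2e^{-c\kappa^2}$. Splitting on this event and using \eqref{eq:GH}, we bound the sum by
\[
 \kappa^4\EE\|GH\|_F^2+CK^2\kappa^2e^{-c\kappa^2}\le C\kappa^{10}K .
\]
Hence $|e_i|\le C\kappa^5K^{-3/2}\sqrt\Nc$.

Taylor expansion gives $y=Jy+e+O(\kappa^2\Lambda\|y\|_\infty^2)$. Since $\Lambda\|y\|_\infty\le\kappa^{-490}$, the quadratic term is absorbed when we apply \eqref{eq:stab}, and $\|y\|_\infty\le C\kappa^3\max_i|e_i|$. Using \eqref{eq:pert} for $\Phi_0$, we find $\Delta\le C\kappa^5\max_i|e_i|$. This proves \eqref{eq:ll}.

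\textit{Step 4: Excluding eigenvalues.}
Let $\mathcal X=\{x\in\mathbb R:x+\ii\eta_0\in\Dc\}$. For $x\in\mathcal X$, put $z_1=x+\ii\eta_0$, $z_2=x+2\ii\eta_0$ and
\[
 \varphi(\lambda)=\frac{\eta_0^4}{|\lambda-z_1|^2|\lambda-z_2|^2}
 =\frac{\eta_0}3\Im\Big(\frac1{\lambda-z_1}-\frac1{2(\lambda-z_2)}\Big),\qquad \vartheta=\EE\tr\varphi(B).
\]
By \eqref{eq:im} and \eqref{eq:dist}, $\int\varphi\,d\mu\le\eta_0^4d^{-2}\kappa^6K\le\kappa^{-9}$. Also $\eta_0^4\Nc(z_i)\le1+4\vartheta$ for $i=1,2$. So \eqref{eq:ll} gives
\[
 \vartheta\le\kappa^{-9}+K\eta_0\max_i\Delta(z_i)\le\kappa^{-9}\big(1+\sqrt{1+4\vartheta}\big),
\]
whence $\vartheta\le C\kappa^{-9}$. An eigenvalue within $\eta_0$ of $x$ contributes at least $1/10$ to $\tr\varphi(B)$. Therefore $\min\{1,\dist(x,\spec B)\}$ has a median of at least $\eta_0$.

This variable is $CK^{-1/2}$-Lipschitz in $W$, because the singular values of $H$ are $K^{-1/2}$-Lipschitz and $s\mapsto\min\{1,|s^2-x|\}$ is $C$-Lipschitz. So it falls below $\eta_0/2$ with probability at most $e^{-c\kappa^{40}}$. Take a union bound over an $\eta_0/4$-net of $\mathcal X$ with at most $K$ points. In addition, $1/4$-nets of the unit spheres of $\CC^N$ and $\CC^K$ give $\PP(\|B\|\ge b)\le9^{4\beta K}e^{-25\beta K}\le e^{-K}$. It follows that
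\[
 \Gc=\{\|B\|<b,\ \dist(\mathcal X,\spec B)\ge\eta_0/4\}
\]
has probability at least $1-2e^{-\kappa^2}$. Since $[0,b]\setminus U_0\subset\mathcal X$, we have $\spec B\subset U_0$ on $\Gc$.

\textit{Step 5: The logarithmic potential.}
Put
\[
 V(z)=\log|\det(B-z)|-\int\log|\lambda-z|\,d\mu(\lambda),\qquad v_0=\EE V(\ii b),\qquad q=\kappa^2 .
\]
Let $z\in\Dc$ with $\eta\le b$. The function $s\mapsto|s^2-z|^{-1}$ is $C\eta_0^{-2}$-Lipschitz. By the Hoffman--Wielandt inequality for singular values, $\|G\|_F/\sqrt K$ has Lipschitz constant $C/(K\eta_0^2)\le1$ in $W$. By \eqref{eq:ll}, its $L^{2q}$ norm is therefore at most $C\kappa^3$. As $|\nabla_WV|\le C\|GH\|_F/\sqrt K$, (G1) and \eqref{eq:GH} give $\|V-\EE V\|_{L^q}\le C\kappa^4$.

Moreover, $|\nabla_z\EE V|\le K\Delta$. Integrating \eqref{eq:ll} vertically to height $b$ and then horizontally to $\ii b$ gives $|\EE V(z)-v_0|\le C\kappa^{15}$.

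Next let $z\notin U_0$, $|z|\le b$ and $|\Im z|<\eta_0$. Then $z_1=\Re z+\ii\eta_0\in\Dc$. On $\Gc$, and by \eqref{eq:dist}, every $\lambda\in\spec B\cup\supp\mu$ has $|\lambda-\Re z|\ge\eta_0/4$. For such $\lambda$,
\[
 0\le\log|\lambda-z_1|-\log|\lambda-z|\le C\eta_0^2/|\lambda-z_1|^2 .
\]
So $|V(z)-V(z_1)|\le C\eta_0^2(\|G(z_1)\|_F^2+\kappa^6K)$ on $\Gc$. Together with $V(\bar z)=V(z)$, these bounds yield
\begin{equation}\label{eq:V}
 \|1_\Gc(V(z)-v_0)\|_{L^q}\le C\kappa^{46}\qquad(|z|\le b,\ z\notin U_0).
\end{equation}

\textit{Step 6: All rational functions at once.}
Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. The function
\[
 \Xi(z)=1-\chi(\psi(z)/\epsilon)\,\chi(\kappa|z|)
\]
is smooth, equals $1$ on $U_0$, and is supported in $U\subset\{|z|<b\}$. Write $d^2z$ for area measure and $\nabla^2$ for the Laplacian. The flux of $\nabla g$ through a regular level set is $2\pi$, so the coarea formula gives
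\[
 \int_{\epsilon<\psi<2\epsilon}|\nabla\psi|^2d^2z=\frac{2\pi\epsilon}{g(-b)}\le2\pi\epsilon .
\]
Since $\psi$ is harmonic on this set, the measure $d\mathfrak m=(|\nabla\Xi|^2+|\nabla^2\Xi|)\,d^2z$ has mass at most $C/\epsilon\le C\kappa$. It is deterministic and is carried by $U\setminus U_0$.

Let $Z^2=\int|V-v_0|^2d\mathfrak m$. By \eqref{eq:V} and Minkowski's inequality, $\|1_\Gc Z\|_{L^q}\le C\kappa^{46.5}$. By Markov's inequality, $\Gc\cap\{Z\le\kappa^{47}\}$ has probability at least $1-3e^{-\kappa^2}$. On this event, $\Xi=1$ on $\spec B\cup\supp\mu$. Hence every admissible $f$ satisfies
\[
 \tr f(B)-\int f\,d\mu=\frac1{2\pi}\int(V-v_0)\nabla^2(f\Xi)\,d^2z,\qquad \nabla^2(f\Xi)=f\nabla^2\Xi+4f'\,\bar\partial\Xi .
\]
A nonconstant $f$ takes each value at most $k$ times, so $\int_U|f'|^2d^2z\le\pi k\max_U|f|^2$. By Cauchy--Schwarz, the right side is at most $CZ(\sqrt\kappa+\sqrt k)\max_U|f|$ in modulus. This proves \eqref{eq:trace}.
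\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Let $P_L$ be the orthonormal polynomials of $\nu$. The zeros $x_1,\dots,x_L$ of $P_L$ lie in $[0,4\beta]$. The equations \eqref{eq:det} say that $r_L$ is orthogonal in $L^2(\nu)$ to all polynomials of degree less than $L$. Hence they have a unique solution for every $L$, and (compare \cite{ps})
\begin{equation}\label{eq:r}
 r_L(z)=P_L(z)/P_L(-\sigma^2).
\end{equation}
This polynomial minimizes $\int r^2(\lambda+\sigma^2)^{-1}d\nu$ subject to $\deg r\le L$ and $r(-\sigma^2)=1$. So $\Eb_L$ is nonincreasing. Comparison with the Chebyshev polynomial of $[0,4\beta]$ gives $\Eb_L\le4\beta e^{-c\sigma L}$.

We will use Harnack's inequality in the following form: if $h\ge0$ is harmonic on $\{\Re\zeta>s\}$, then $h(t)/(t-s)$ is nonincreasing for real $t>s$. Set
\[
 C_1=2\sqrt b,\qquad \epsilon=\frac{c_*\sigma}{8C_1},\qquad \kappa=K^{\epsilon/1000}.
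\]
If $C_0$ is large, \eqref{eq:range} gives $\kappa\ge(\log K)^{15}$ and $\sigma\ge1/\log K$. We work on the event of Theorem~\ref{th:trace}, whose complement has probability at most $e^{-\kappa}$. It remains to bound $f_L$ on $U$.

Harnack's inequality for $\psi(-\zeta^2)$ gives $\psi(-\sigma^2/2)\ge\sigma/\sqrt{2b}>2\epsilon$. Also, $\psi(z)\ge\psi(-\sigma^2/2)$ when $\Re z\le-\sigma^2/2$, and $2/\kappa\le\sigma^2/2$. Therefore $|z+\sigma^2|\ge\sigma^2/2$ on $U$.

For $|z|\le2/\kappa$, we have $|z|\le|z+\sigma^2|$ and $|z-x_i|/(x_i+\sigma^2)\le1-\sigma^2/b$. Hence
\begin{equation}\label{eq:small}
 |f_L(z)|\le e^{-2\sigma^2L/b}\qquad(|z|\le2/\kappa).
\end{equation}

For the rest of $U$, we control $P_L$ by its value at $-\sigma^2$. Let $D=\dist(z,[0,4\beta])>0$. Orthogonality gives
\[
 P_L(z)\int\frac{P_L(\lambda)}{\lambda-z}\,d\nu=\int\frac{P_L(\lambda)^2}{\lambda-z}\,d\nu .
\]
The left side has modulus at most $|P_L(z)|/D$. The right side has modulus at least $D/(D+4\beta)^2$, because the numbers $\lambda-z$ lie in a half-plane at distance $D$ from $0$ and have modulus at most $D+4\beta$. Thus $|P_L(z)|\ge D^2/(D+4\beta)^2$. If $z=-\zeta^2$ with $\Re\zeta>\sigma/2$, then $D\ge\sigma^2/4$. So
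\[
 h(\zeta)=\log\big(b^2\sigma^{-4}|P_L(-\zeta^2)|\big)
\]
is nonnegative and harmonic on that half-plane. Put $A=h(\sigma)$. Harnack's inequality gives $h(\sqrt b)\le C_1A/\sigma$. The location of the zeros shows that $h(\sqrt b)-h(\sigma)\ge L$ and that $|P_L(z)|\le|P_L(-b)|$ for $|z|\le b$. Hence
\begin{equation}\label{eq:Abound}
 A\ge\sigma L/C_1,\qquad |zP_L(z)^2|\le be^{2C_1A/\sigma}\quad(|z|\le b).
\end{equation}
By \eqref{eq:bm} and \eqref{eq:Abound}, the subharmonic function $\log|zP_L^2|-\log(bK(2L+2)^3)$ is at most $2C_1A\psi/(c_*\sigma)$ on $S$ and on $|z|=b$. The same bound then holds in the whole disc, so
\begin{equation}\label{eq:two}
 |zP_L(z)^2|\le bK(2L+2)^3e^{A/2}\qquad(\psi(z)\le2\epsilon).
\end{equation}

On $U$ we have $|f_L|\le C\sigma^{-10}e^{-2A}|zP_L^2|$. If $A\ge\sigma\log K/(4C_1)$, we use \eqref{eq:two}. Otherwise \eqref{eq:Abound} gives $|zP_L^2|\le b\sqrt K$. In both cases,
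\begin{equation}\label{eq:large}
 \frac{|f_L(z)|}K\le C\sigma^{-10}L^3e^{-\sigma L/C_1}K^{-\sigma/(8C_1)}\qquad(\psi(z)\le2\epsilon).
\end{equation}
Apply \eqref{eq:trace} with $k=2L+1$, and use half of each exponent in \eqref{eq:small} and \eqref{eq:large} to absorb the powers of $L$. We obtain
\[
 |\Ec_L-\Eb_L|\le C\sigma^{-14}\kappa^{50}K^{-\sigma/(8C_1)}e^{-c\sigma^2L}.
\]
Since $C\sigma^{-14}\le\kappa$ and $\kappa^{51}\le K^{\sigma/(16C_1)}$, this proves \eqref{eq:main}. The constant $c$ does not depend on $C_0$, so we may enlarge $C_0$ to have $cC_0\ge2$.

Finally, fix $\sigma$. An optimal residual polynomial for the realization $H$ is an orthogonal polynomial of a measure on $\spec B$, or else the polynomial that vanishes at the positive eigenvalues. It has at most $L$ zeros, all in $[0,b]$. The corresponding function in \eqref{eq:E} is therefore bounded by $(2b/\sigma^2)^{2L+1}$ on $U$. If this number is at most $\sqrt K$, then \eqref{eq:trace} and the minimality of $\Eb_L$ give $\Ec_L^{\rm opt}\ge\Eb_L-K^{-1/4}$. Otherwise $L$ exceeds a positive multiple of $\log K$, so $\Eb_L$ is itself at most a negative power of $K$. In either case, \eqref{eq:main} gives the last assertion.
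\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:nf}]
Throughout, $K$ is large and $1/K\le\sigma\le C$. By scaling, \eqref{eq:r} remains valid, and \eqref{eq:bm} holds with an extra factor $a$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $B$.

\textit{Step 1: The support.}
Here $T$ is scalar. Writing $T=-y^{-1}I$ turns \eqref{eq:de} into
\[
 z(y)=y+\Big(1-\frac1K\Big)\frac y{y-1}+\frac{ay}{K(y-a)},\qquad z'(y)=1-\frac{1-1/K}{(y-1)^2}-\frac{a^2}{K(y-a)^2}.
\]
By \cite{sc}, a nonzero real number lies outside $\supp F$ exactly when it equals $z(y)$ for a real $y\notin\{0,1,a\}$ with $z'(y)>0$. The four zeros of $z'$ are $0$, $2+O(1/K)$ and $a\pm a^2/(\varsigma\sqrt K)+O(1/K)$. Evaluating $z$ at these points gives $S=I_0\cup I_1$, where
\[
 I_0=[0,4+O(1/K)],\quad I_1=[\rho_K-\ell,\rho_K+\ell],\quad \rho_K=\rho+O(1/K),\quad \ell=\frac{2\varsigma}{\sqrt K}+O(1/K).
\]

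\textit{Step 2: The Green function.}
Let $g_0$ and $g_1$ be the Green functions of $I_0$ and $I_1$. Then
\[
 g_0(\rho)=\gamma+O(1/K),\qquad g_0(-\sigma^2)=2\arsinh(\sigma/2)+O(\sigma/K),\qquad g_1(\rho_K+t\ell)=\arcosh\max\{1,|t|\}.
\]
Let $\mathcal V(z)$ be the Green function of the complement of $I_0$ with pole at $w$, averaged over $w$ with respect to the arcsine law on $I_1$. The average of $\log|z-w|$ is $g_1(z)+\log(\ell/2)$, and the regular part of the Green function is smooth near $(\rho,\rho)$. So, in a fixed neighborhood of $\rho$,
\[
 \mathcal V(z)=\Gamma-g_1(z)+O(|z-\rho|+\ell),\qquad \Gamma=\tfrac12\log K+O(1),
\]
where $\Gamma$ does not depend on $z$. The function $g_0-\gamma\mathcal V/\Gamma$ is harmonic off $S$, vanishes on $I_0$, is $O(\ell)$ on $I_1$, and has the same pole at infinity as $g$. By the maximum principle, it differs from $g$ by $O(\ell)$ everywhere. Furthermore $\mathcal V(-\sigma^2)=O(\sigma)$, since the Green function vanishes like a square root at the endpoint $0$. Hence
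\begin{align}
 g(-\sigma^2)&=2\arsinh(\sigma/2)+O(\sigma/\log K+\ell),\label{eq:gs}\\
 g(\rho_K+t\ell)&=\frac\gamma\Gamma\arcosh\max\{1,|t|\}+O\big((1+|t|)\ell\big)\qquad(|t|\ell\le c).\label{eq:gt}
\end{align}

\textit{Step 3: A criterion for breakdown.}
We prove the following quantitative form of the classical criterion:
\begin{equation}\label{eq:crit}
 \big\{\lambda_1\ge4,\ g(\lambda_1)\ge g(-\sigma^2)+(\log K)^{-3/2}\big\}\ \subset\ \Bc'\ \subset\ \Bc\ \subset\ \big\{\max_ig(\lambda_i)\ge g(-\sigma^2)\big\}.
\end{equation}
Let $q_k$ be the monic polynomial with zeros at the $i/k$-quantiles of $\omega$, $1\le i\le k$. Its zero counting function differs from the distribution function of $k\omega$ by at most $1$. For $D=\dist(z,S)>0$, integration by parts against $\log\max\{|z-\lambda|,D\}$ gives
\[
 \big|\log|q_k(z)|-kg(z)-k\log\operatorname{cap}S\big|\le2\log(1+C/D).
\]
Also $g(z)\le\min\{g_0(z),g_1(z)\}\le C\sqrt{D/\ell}$. For $x\in S$, use $|q_k(x)|\le|q_k(x+\ii/(k^2K))|$ and apply both bounds at the latter point. We obtain
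\begin{equation}\label{eq:qk}
 \frac{|q_k(z)|}{\max_S|q_k|}\ge(kK)^{-C}e^{kg(z)}\qquad\text{if }\dist(z,S)\ge K^{-2}.
\end{equation}
In the other direction, \eqref{eq:bm} and the Bernstein--Walsh inequality give
\begin{equation}\label{eq:bw}
 |zP_L(z)^2|\le CK(L+1)^3e^{(2L+1)g(z)}\qquad(z\in\CC).
\end{equation}

Compare the minimizer \eqref{eq:r} with $q_L/q_L(-\sigma^2)$. This gives
\[
 P_L(-\sigma^2)^2\ge c\sigma^2\frac{q_L(-\sigma^2)^2}{\max_S|q_L|^2}\ge(LK)^{-C}e^{2Lg(-\sigma^2)}.
\]
Together with \eqref{eq:bw}, it shows that $\Ec_L\to0$ if $g(\lambda_i)<g(-\sigma^2)$ for all $i$. This is the last inclusion in \eqref{eq:crit}.

On the first event in \eqref{eq:crit}, the bound $g\le C\sqrt{D/\ell}$ forces $\dist(\lambda_1,S)\ge K^{-2}$. Expanding $q_k$ in $P_0,\dots,P_k$ gives $\sum_{L\le k}P_L(\lambda_1)^2\ge q_k(\lambda_1)^2/\max_S|q_k|^2$. Apply \eqref{eq:qk} at $\lambda_1$ and \eqref{eq:bw} at $-\sigma^2$, and use $\Ec_L\ge f_L(\lambda_1)/K$. Then
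\[
 \max_{0\le L\le k}\Ec_L\ge(kK)^{-C}\exp\big(2k[g(\lambda_1)-g(-\sigma^2)]\big),
\]
where $r_0=1$ and so $\Ec_0\le1$. The right side exceeds $K$ at $k=\lfloor\log^3K\rfloor$ and tends to infinity with $k$. This proves \eqref{eq:crit}.

\textit{Step 4: Probabilities.}
Put $t_1=(\lambda_1-\rho_K)/\ell$. By (G4), $2t_1$ converges in law to a standard normal variable $Z$. The norm $\|H\|=\sqrt{\lambda_1}$ is a convex and $\sqrt{a/K}$-Lipschitz function of $W$. We claim that
\begin{equation}\label{eq:tails}
 e^{-Ct^2}\le\PP(t_1\ge t)\le\PP(|t_1|\ge t)\le Ce^{-ct^2}\qquad(1\le t\le\sqrt K).
\end{equation}
The upper bound follows from concentration about the median, which is $\sqrt{\rho_K}+O(K^{-1/2})$ by (G4). For the lower bound, let $\theta(t)$ be the normal quantile of $\PP(\|H\|\le\sqrt{\rho_K}+t/\sqrt K)$. It is concave by (G2), and $\theta(0)$ and $\theta(1)$ are bounded by (G4). Hence $\theta(t)\le Ct$ for $t\ge1$, which proves the claim.

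By rank-one interlacing, $\lambda_2\le\|WW^*\|/K$. In cases (i) and (ii), apply (G3) with $t=\min\{1,\sigma^2/4\}$. Using $g\le g_0$ and \eqref{eq:gs}, we get $g(\lambda_i)<g(-\sigma^2)$ for all $i\ge2$, outside an event of probability at most $Ke^{-cK\sigma^4}$. This probability is negligible in both cases.

For (i), fix $\alpha'\in(0,1)$. By \eqref{eq:gs} and \eqref{eq:gt},
\[
 g(-\sigma^2)\to\alpha\gamma,\qquad g(\rho_K+K^{\alpha'/2}\ell)\to\alpha'\gamma,\qquad \max_{|t|\le K^{\alpha'/2}}g(\rho_K+t\ell)\to\alpha'\gamma .
\]
Moreover, $g$ increases to the right of $S$. So \eqref{eq:crit} and \eqref{eq:tails} give $\PP(\Bc)\le C\exp(-cK^{\alpha'})$ if $\alpha'<\alpha$, and $\PP(\Bc')\ge\exp(-CK^{\alpha'})$ if $\alpha'>\alpha$. The hypothesis on $\sigma$ says that $4+\sigma^2<\rho$, which is equivalent to $\alpha<1$. This proves (i).

For (ii), we have $g(-\sigma^2)\log K\to s$, while $g(\lambda_1)\log K$ converges in law to $2\gamma\arcosh\max\{1,|Z|/2\}$. This limit has no atom at $s>0$. Hence the probabilities of the first and last events in \eqref{eq:crit} both tend to $\PP\big(|Z|>2\cosh(s/(2\gamma))\big)$.

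For (iii), suppose that $t_1\ge2K^{\sigma/\gamma}$. Note that $K^{\sigma/\gamma}\le K^{1/4}$ and that $\arcosh(2t)\ge1+\log t$ for $t\ge1$. Then \eqref{eq:gt} and the monotonicity of $g$ give
\[
 g(\lambda_1)\ge\tfrac32\sigma+\frac{\gamma}{\log K},\qquad\text{while}\qquad g(-\sigma^2)\le g_0(-\sigma^2)\le\tfrac32\sigma .
\]
So $\Bc'$ occurs by \eqref{eq:crit}, and \eqref{eq:tails} gives the stated bound.
\end{IEEEproof}

\end{document}
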